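# DEADLOCK IN ET-DMGING: A SHARP TRIGGERING THRESHOLD FOR MOMENTUM-GRADIENT TRACKING WITH A SMALL CONSENSUS GAIN

Claude

*Autonomous unpublished manuscript*

The event-triggered algorithm ET-DMGing of Wang, Tan and Nan adds an agent's state error and tracker error in a single test, so that slack in one pays for an excess in the other. This paper asks whether such pooling can silence an agent for good before the problem is solved. It can, and the deciding quantity is $\tau=\gamma_1\alpha^2/h$, where $\gamma_1$ is the state triggering weight, $\alpha$ the step size and $h$ the consensus gain. Firstly, for smooth strongly convex costs on a connected undirected graph, non-optimal rest states exist exactly when $\tau$ exceeds a graph invariant. Secondly, if $\alpha$ is at most the inverse smoothness constant and $h$ is below explicit bounds, the algorithm converges linearly whenever $\tau$ is less than half the algebraic connectivity. This threshold is exact on every vertex-transitive graph in sufficiently high dimension, and on rings, tori and complete graphs from dimension two on. Thirdly, on every connected graph, with the other parameters fixed and $h$ small, we construct quadratic costs and an open set of initial points from which one agent never broadcasts again and the error stays at or above 99% of its initial value. Reweighting the test restores convergence there. Finally, a two-agent example diverges for all small step sizes, which contradicts the published convergence theorem.

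*Keywords:* gradient tracking, event-triggered mechanism, deadlock, algebraic connectivity, distributed optimization

*Classification:* 68W15, 93C65, 90C25

## 1. INTRODUCTION

Gradient tracking lets a network minimize a sum of private costs at a linear rate with a fixed step size [7, 9]. Each agent sends two vectors to its neighbors: an estimate of the minimizer and a tracker of the average gradient. Momentum can be built into the tracker [5]. When messages are sent at every iteration, exact worst-case rates are now known for the basic methods [11].

Event triggering reduces the number of messages by reusing old values until they become too inaccurate. For average consensus, Nowzari and Cortés [8] compare an agent's error with its disagreement from its neighbors. Li, Su and Liu [6] obtain a distributed trigger for optimization through passivity. For gradient tracking, Gao et al. [3] apply a disagreement test to the state and to the tracker separately. Carnevale et al. [1] stack the errors in one norm and compare it with the agent's own tracker plus a decaying term. These works give sufficient conditions for convergence. The failure usually studied is Zeno behavior, in which an agent broadcasts too often [10].

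Wang, Tan and Nan [12] recently added the two tests of [3] together and combined the result with momentum tracking. Their algorithm, ET-DMGing, saves messages in simulations. However, the sum allows disagreement between states to excuse an error in a tracker, and an erroneous tracker can in turn sustain that disagreement. This suggests the opposite of the Zeno question: *can an agent stop broadcasting for good before the problem is solved, and for which parameters?* The analysis in [12] does not meet this question, because its Corollary 4.2 treats the summed test as if it enforced the two separate ones.

Let $\lambda_2$ be the algebraic connectivity of the graph, $p$ the dimension of the decision variable, and $\tau=\gamma_1\alpha^2/h$. For smooth strongly convex costs on a connected undirected graph $G$, we obtain the following results.

(1) Non-optimal rest states exist if and only if $\tau>\theta_p(G)$, where $\theta_p(G)\ge\lambda_2/2$ does not depend on the costs or the momentum (Theorem 3.1).

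(2) For step sizes up to the inverse smoothness constant and a small consensus gain, $\tau<\lambda_2/2$ implies global linear convergence (Theorem 4.2). On vertex-transitive graphs with $p$ large enough, global convergence fails for every $\tau>\lambda_2/2$. The failures are trajectories of the actual trigger, not adversarial errors within its tolerance. To our knowledge, no exact triggering threshold was previously known for a gradient tracking method.

(3) On every connected graph, for large $\tau$ and small $h,\gamma_1h,\gamma_2h$, there are ill-conditioned scalar quadratic costs for which the algorithm fails on an open set of initial points (Theorem 4.5). On the same instances, the separate tests and a reweighted sum both converge (Corollary 4.3).

Section 2 fixes the setting. Section 3 characterizes deadlocks, and Section 4 proves the threshold and the robustness of the failure. Section 5 gives two explicit examples, one of them a counterexample to [12, Theorem 4.3]. Section 6 concludes.

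## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Notations description

Local vectors $z_i\in\mathbb R^p$ are the rows of $z\in\mathbb R^{n\times p}$, and $z$ is *consensual* if its rows are equal. We use the Frobenius inner product and norm. For a sequence $z$, we write $z^+(k)=z(k+1)$ and $\|z\|_N=(\sum_{k=0}^N\|z(k)\|^2)^{1/2}$. Index sets used as subscripts select subvectors and submatrices.

### 2.2. Network model

The graph $G$ is undirected and has $n\ge2$ agents, neighbor sets $N_i$ and Laplacian $L$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Put
$$\Gamma_i(z)=\sum_{j\in N_i}\|z_j-z_i\|^2,\qquad\text{so that}\qquad \sum_i\Gamma_i(z)=2\langle z,Lz\rangle .$$

**Assumption 2.1.** (Connectivity) The graph $G$ is connected.

### 2.3. Distributed optimization

The agents seek the solution $x^*$ of
$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
For $x\in\mathbb R^{n\times p}$, let $F(x)=\sum_if_i(x_i)$.

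**Assumption 2.2.** (Smoothness and strong convexity) Each $f_i$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient, where $0<\mu\le\ell$.

Assumptions 2.1 and 2.2 are in force throughout.

### 2.4. ET-DMGing algorithm

Let $\alpha,h,\gamma_1,\gamma_2>0$ and $\beta\in(0,1]$. Hats denote the most recently broadcast values. The recursion of [12] is
$$
\begin{aligned}
x^+&=x-hL\hat x-\alpha y,\\
g^+&=(1-\beta)g+\beta\nabla F(x^+),\\
y^+&=y-hL\hat y+g^+-g.
\end{aligned}\tag{2}
$$
After this update, all agents simultaneously compute
$$\mathrm{flag}_1=\|\hat x_i-x_i^+\|^2-\gamma_1h\Gamma_i(\hat x),\qquad \mathrm{flag}_2=\|\hat y_i-y_i^+\|^2-\gamma_2h\Gamma_i(\hat y).$$
Agent $i$ broadcasts, setting $(\hat x_i^+,\hat y_i^+)=(x_i^+,y_i^+)$, if
$$\mathrm{flag}_1+\mathrm{flag}_2\ge0.\tag{3}$$
Otherwise its held values are unchanged. We call (3) the *pooled rule*. The *separate rule* of [3], as recalled in [12, Remark 3.1], is $\max\{\mathrm{flag}_1,\mathrm{flag}_2\}\ge0$.

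A state $(x,g,y,\hat x,\hat y)$ is *admissible* if $\mathbf1^T(y-g)=0$. This property is preserved by (2). The *standard initialization* of [12] is
$$y(0)=g(0)=\beta\nabla F(x(0)),\qquad \hat x(0)=x(0),\qquad \hat y(0)=y(0).$$
We use the abbreviations
$$\epsilon=h/\alpha,\qquad \tau=\gamma_1\alpha^2/h,\qquad e^x=\hat x-x,\qquad e^y=\hat y-y,\qquad s=y-g.$$
Thus $\gamma_1h=\tau\epsilon^2$ and $s^+=s-hL\hat y$. The distance $Z\ge0$ from the optimal state is defined by
$$Z^2=\|x-\mathbf1x^*\|^2+\|g-\nabla F(\mathbf1x^*)\|^2+\|y\|^2+\|e^x\|^2+\|e^y\|^2.$$

## 3. DEADLOCKS OF THE POOLED RULE

A *deadlock* is an admissible state with $x\ne\mathbf1x^*$ that is left unchanged by one iteration, including its broadcasts. Let $\theta_p(G)$ be the infimum of those $\theta\ge0$ for which some non-consensual $z\in\mathbb R^{n\times p}$ and some $u\in\mathbb R^p$ satisfy
$$\|(Lz)_i-u\|^2\le\theta\,\Gamma_i(z)\qquad\text{for all }i.\tag{4}$$

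**Theorem 3.1.** The pooled rule has a deadlock if and only if $\tau>\theta_p(G)$. The separate rule never has one.

*Proof.* An admissible state is unchanged by (2) exactly when, for some $u\in\mathbb R^p$,
$$\hat y=-\epsilon\mathbf1u,\qquad y=-\epsilon L\hat x,\qquad g=\nabla F(x).\tag{5}$$
Then $\sum_i\nabla f_i(x_i)=0$ and $e_i^y=\epsilon((L\hat x)_i-u)$. Under (3), the held values of agent $i$ are unchanged exactly when
$$e_i^x=e_i^y=0\qquad\text{or}\qquad \|e_i^x\|^2+\|e_i^y\|^2<\tau\epsilon^2\Gamma_i(\hat x).\tag{6}$$
If $\hat x$ is consensual, (6) gives $x=\hat x$, and hence $x=\mathbf1x^*$. At a deadlock, therefore, $z=\hat x$ is non-consensual and satisfies (4) for some $\theta<\tau$.

Conversely, let (4) hold with $\theta<\tau$. Add to every row of $z$ the minimizer of $a\mapsto\sum_if_i(z_i+a)$. This preserves (4) and gives $\sum_i\nabla f_i(z_i)=0$. Put $x=\hat x=z$ and define the other variables by (5). This state is admissible and satisfies (6), so it is a deadlock.

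Under the separate rule, (5) gives $\mathrm{flag}_2\ge0$ for every agent, so a state at rest has $e^x=e^y=0$. Then $y$ is consensual and has zero sum. Hence $y=0$, $Lx=0$ and $x=\mathbf1x^*$. □

Call $G$ *$p$-round* if some $b\in\mathbb R^{n\times p}$ satisfies
$$Lb=\lambda_2b,\qquad \|b_i\|=1\ \text{ for all }i.\tag{7}$$

**Proposition 3.2.** We have $\theta_p(G)\ge\lambda_2/2$, with equality if $G$ is $p$-round. A vertex-transitive graph is $p$-round when $p$ is at least the multiplicity of $\lambda_2$. A Cayley graph of an abelian group is $p$-round for every $p\ge2$. In dimension one, $\theta_1(G)\ge1$ for every $G$.

*Proof.* Summing (4) gives
$$2\theta\langle z,Lz\rangle\ge\|Lz\|^2+n\|u\|^2\ge\lambda_2\langle z,Lz\rangle.$$
Under (7), $\Gamma_i(b)=2\langle b_i,(Lb)_i\rangle=2\lambda_2$. So (4) holds with $z=b$, $u=0$ and $\theta=\lambda_2/2$.

On a vertex-transitive graph, the projector onto the $\lambda_2$-eigenspace commutes with all automorphisms and so has constant diagonal. An orthonormal basis of that space, rescaled and padded with zero columns, gives $b$. On an abelian Cayley graph, use the real and imaginary parts of a character with eigenvalue $\lambda_2$.

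For $p=1$, a change of sign lets us assume $u\le0$. Choose an agent $i$ at which $z$ is maximal and which has a neighbor with a smaller value. Then $(Lz)_i-u\ge\sum_{j\in N_i}|z_i-z_j|\ge\Gamma_i(z)^{1/2}>0$, which forces $\theta\ge1$. □

**Remark 3.3.** On a ring, $\theta_1\ge1$, whereas $\theta_2=1-\cos(2\pi/n)$. A scalar test problem, such as the one in [12], can therefore be free of deadlocks at parameters for which every planar problem has them.

## 4. THEORETICAL ANALYSIS

We first prove an energy inequality that is tight at the deadlocks, and deduce the convergence threshold. We then show that failure persists under perturbation of the initial point. Put $c=1/100$.

**Assumption 4.1.** (Small consensus gain) $\alpha\ell\le1$, $\ h\lambda_n\le c\,\alpha\beta\min\{1,\mu\}$, and $\gamma_2h\lambda_n\le1/8$.

The next proof follows a primal gap and a dual gap together, as Hong and Luo [4] do for ADMM. Expressing the dissipation through broadcast values follows [8].

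**Lemma 4.1.** Under Assumption 4.1 there is a constant $C$ with the following property. For arbitrary sequences $\hat x,\hat y$, every solution of (2) from an admissible state satisfies, for all $N$,
$$\epsilon^2\|L\hat x\|_N^2+\tfrac12\|\hat y\|_N^2+\tfrac12\|e^x\|_N^2\le\|e^x\|_N^2+\|e^y\|_N^2+CZ(0)^2,\tag{8}$$
$$\|Z\|_N\le C\big(\|L\hat x\|_N+\|\hat y\|_N+\|e^x\|_N+Z(0)\big).\tag{9}$$

*Proof.* Write $Z_0=Z(0)$. Implied constants do not depend on $N$ or on the solution, and unmarked sums run over $0\le k\le N$. By Assumption 4.1, each of $\epsilon\lambda_n$, $\epsilon\lambda_n/\mu$ and $h\lambda_n$ is at most $c\beta$.

*Step 1: auxiliary quantities.* The function
$$\Phi(z,s)=F(z)+\langle s,z\rangle+\tfrac\epsilon2\langle z,Lz\rangle$$
is $\mu$-strongly convex in $z$, and its gradient is $(1+c)/\alpha$-Lipschitz. Let $z(k)$ and $D(k)$ be the minimizer and the minimum of $\Phi(\cdot,s(k))$. Since $D\le\Phi(z^+,s)$,
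$$D^+-D\ge\langle s^+-s,z^+\rangle=-h\langle L\hat y,z^+\rangle.\tag{10}$$
Define
$$r=\nabla F(x)+s+\epsilon Lx,\qquad q=y+\epsilon Lx,\qquad v=\frac{x^+-x}{\alpha},\qquad w=hL(v-\hat y).$$
Here $r$ is the gradient of $\Phi(\cdot,s)$ at $x$. Both $q(0)$ and $r(0)$ are $O(Z_0)$. Recursion (2) gives
$$v=-q-\epsilon Le^x,\qquad \beta r^+=q^+-(1-\beta)(q+w).\tag{11}$$
Set
$$X=\|e^x\|_N,\quad Y=\|\hat y\|_N,\quad Q=\|q\|_N,\quad U=c(X+Y),\quad V=Q+U.$$
Then $\|v\|_N\le V$ and $\|w\|_N\le\beta(cV+U)$. The second identity in (11) and the Cauchy–Schwarz inequality yield
$$\beta\|r\|_N\le2.01V-U+O(Z_0),\qquad \sum\langle r,q\rangle\ge Q^2-Q(cV+U)-O(Z_0^2).\tag{12}$$
Strong convexity gives $\mu\|x-z\|\le\|r\|$ and $\mu\|z^+-z\|\le\|s^+-s\|\le c\|\hat y\|$. Hence
$$\epsilon\lambda_n\|x-z^+\|_N\le c\beta(\|r\|_N+cY)\le2.01cV+O(Z_0).\tag{13}$$

*Step 2: the primal gap.* Let $E=\Phi(x,s)-D\ge0$. Then $E(0)\le\|r(0)\|^2/(2\mu)$. By (10) and the descent lemma,
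$$\frac{E^+-E}{\alpha}\le\langle r,v\rangle+\frac{1+c}2\|v\|^2-\epsilon\langle L\hat y,\,x-z^++\alpha v\rangle.$$
Summing and using (11)–(13), we obtain
$$Q^2-Q(cV+U)\le0.505V^2+3.01UV+O(Z_0^2+Z_0U).$$
Since $Q=V-U$, the left side is at least $0.99V^2-3UV$. As $U\le V$, it follows that $0.485V^2\le6.01UV+O(Z_0^2+Z_0V)$. Therefore
$$V\le0.13(X+Y)+O(Z_0).\tag{14}$$

*Step 3: the dual gap.* Admissibility gives $D(k)\le\Phi(\mathbf1x^*,s(k))=F(\mathbf1x^*)$. Also,
$$F(\mathbf1x^*)-D(0)\le\|\nabla F(\mathbf1x^*)+s(0)\|^2/(2\mu)=O(Z_0^2).$$
Summing (10) therefore gives $\sum\langle L\hat y,z^+\rangle\ge-O(Z_0^2)$. Write $\hat x=z^++(x-z^+)+e^x$ and use (13) to get
$$\epsilon\sum\langle L\hat x,\hat y\rangle\ge-2.01cVY-cXY-O(Z_0^2+Z_0Y).$$
Similarly, telescoping $\langle x^+,Lx^+\rangle-\langle x,Lx\rangle=2\alpha\langle Lx,v\rangle+\alpha^2\langle v,Lv\rangle$ gives
$$\epsilon\sum\langle L\hat x,v\rangle\ge-\tfrac c2V^2-cXV-O(Z_0^2).$$
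Now $e^y=\epsilon L\hat x+(\hat y+v)$. Expanding its square and using these two bounds,
$$\|e^y\|_N^2\ge\epsilon^2\|L\hat x\|_N^2+Y^2-2YV-c\,(4.02VY+2XY+V^2+2XV)-O(Z_0^2+Z_0Y).$$
Insert (14). Up to an error $O(Z_0^2+Z_0(X+Y))$, the term $2YV$ is at most $0.39(X^2+Y^2)$, and the expression multiplied by $c$ is at most $2.1(X^2+Y^2)$. Thus
$$X^2+\|e^y\|_N^2\ge\epsilon^2\|L\hat x\|_N^2+0.58(X^2+Y^2)-O(Z_0^2+Z_0(X+Y)).$$
Young's inequality gives (8).

*Step 4: the remaining variables.* By (12) and (14), the right side of (9) bounds the norms of $v$, $q$ and $r$. It then bounds those of $e^y=\epsilon L\hat x+\hat y+v$, of $y=\hat y-e^y$ and of $Lx=L\hat x-Le^x$. The last of these controls $x-\mathbf1\bar x$, where $\bar x$ is the mean row. Since $\mathbf1^Tr=\sum_i\nabla f_i(x_i)$,
$$n\mu\|\bar x-x^*\|\le\sqrt n\,\big(\|r\|+\ell\|x-\mathbf1\bar x\|\big).$$
Finally, $g-\nabla F(x)=q-r$. This proves (9). □

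**Theorem 4.2.** Let Assumption 4.1 hold, and use the pooled rule.

(i) If $\tau<\lambda_2/2$, there are $C>0$ and $\nu\in(0,1)$ such that $Z(k)\le C\nu^kZ(0)$ from every admissible state. The same holds for any rule that broadcasts at least whenever (3) holds.

(ii) If $G$ is $p$-round and $\tau>\lambda_2/2$, then, whatever the costs, some admissible state is a deadlock.

(iii) Suppose that $G$ is $p$-round, $\alpha\ell\le\beta/4$ and $\tau>(1+\ell^{-2})\lambda_2/2$. Take $b$ from (7), the costs $f_i(x)=\frac\ell2\|x-b_i\|^2$, and the standard initialization at $x(0)=b$. Then nobody broadcasts after time $0$, and $\|x_i(k)-x^*\|\ge0.99$ for all $i$ and $k$.

*Proof.* (i) After each iteration, an agent either has zero errors or has failed the test (3). Summing over the agents gives
$$\|(e^x)^+\|^2+\|(e^y)^+\|^2\le2\gamma_1h\langle\hat x,L\hat x\rangle+2\gamma_2h\langle\hat y,L\hat y\rangle\le\frac{2\tau}{\lambda_2}\epsilon^2\|L\hat x\|^2+\frac14\|\hat y\|^2.$$
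Substitution in (8) yields
$$\Big(1-\frac{2\tau}{\lambda_2}\Big)\epsilon^2\|L\hat x\|_N^2+\frac14\|\hat y\|_N^2+\frac12\|e^x\|_N^2=O(Z(0)^2).$$
By (9), $\sum_{j\ge0}Z(j)^2\le C_1Z(0)^2$ for some $C_1>1$. We conclude by Datko's argument [2]. The estimate applies from any starting time, so the tails $P_k=\sum_{j\ge k}Z(j)^2$ satisfy $P_k\le C_1(P_k-P_{k+1})$. Hence
$$Z(k)^2\le P_k\le C_1(1-1/C_1)^kZ(0)^2.$$

(ii) Apply Theorem 3.1 and Proposition 3.2.

(iii) Here $x^*=0$. While nobody broadcasts, $\hat x=b$, $\hat y=0$ and $y=g$. Therefore
$$x(k)=b-\frac{\epsilon\lambda_2}{\ell}(1-a_k)b,\qquad y(k)=-\epsilon\lambda_2(1-m_k)b,\tag{15}$$
where $a_0=m_0=1$, $a^+=a-\alpha\ell m$ and $m^+=(1-\beta)m+\beta a^+$.

The region $0\le a\le m\le\min\{1,2a\}$ is invariant. Indeed, in it $(2-\beta)m/4\le a^+\le m^+\le m$, and $m^+\le2a^+$ follows from $(2-\beta)^2\ge4(1-\beta)$. So the two squared errors of each agent sum to at most $\epsilon^2\lambda_2^2(1+\ell^{-2})$. This is less than $\gamma_1h\Gamma_i(b)=2\tau\epsilon^2\lambda_2$, and no broadcast ever occurs. The last claim follows from $\epsilon\lambda_2/\ell\le c$. □

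The two errors in (3) have different units. Weighting them appropriately removes the obstruction.

**Corollary 4.3.** Let Assumption 4.1 hold, and suppose that $\gamma_1h<c^2\beta^2\lambda_2/(2\lambda_n^2)$. Then (2) converges linearly from every admissible state under the separate rule, and also under the rule
$$\mathrm{flag}_1+\omega^2\,\mathrm{flag}_2\ge0,\qquad \omega=\frac{c\,\alpha\beta}{h\lambda_n}.\tag{16}$$

*Proof.* Multiply the costs and $g,y,\hat y$ by $\omega$, and divide $\alpha$ by $\omega$. This preserves (2) and Assumption 4.1, and turns (16) into (3). The new value of $\tau$ is $\gamma_1h\lambda_n^2/(c\beta)^2<\lambda_2/2$. The separate rule broadcasts whenever (16) holds, so Theorem 4.2(i) covers both rules. □

The deadlocks found so far require all held trackers to be equal, so one might hope that they never occur in practice. We now show that one silent agent suffices, because the others adjust to its obsolete tracker.

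Take $p=1$ and fix an agent $o$. Let $A$ be the set of the other agents, $M=L_{AA}$, and $K=100\lambda_n/\beta$. Since $\lambda_n\ge2$, we have $K\ge200$. For nonempty $B\subseteq A$, the spectrum of $M_{BB}$ lies in $(0,\lambda_n]$. Consider the system
$$\dot\xi=-M_{BB}\xi-\eta,\qquad \dot\eta=-M_{BB}\eta+K\dot\xi.\tag{17}$$
Each eigenvalue $\lambda$ of $M_{BB}$ contributes two exponents $\sigma$, the roots of
$$(\sigma+\lambda)^2+K\sigma=0.\tag{18}$$
These roots are negative and differ by at least $K$. They satisfy $2\sigma+\lambda\ne0$, since equality would give $\lambda=2K$. Distinct eigenvalues $\lambda,\lambda'$ share no root, since that would give $(\lambda-\lambda')^2=2K(\lambda+\lambda')$.

We also use a standard estimate for Euler's method. If $J$ is Hurwitz, $\dot\zeta=J\zeta+a$ with $a$ constant, and $\zeta_{k+1}=\zeta_k+h(J\zeta_k+a+d_k)$, then for small $h$ and all $k$,
$$\|\zeta_k-\zeta(hk)\|\le C_J\Big(\|\zeta_0-\zeta(0)\|+\max_{j<k}\|d_j\|+h\|\zeta(0)\|+h\|a\|\Big).\tag{19}$$
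It holds because $I+hJ$ contracts by a factor $1-\Omega(h)$ in a Lyapunov norm, while the local truncation error is $O(h^2(\|\zeta(0)\|+\|a\|))$.

The next lemma says that agents of equal curvature that keep their broadcast states accurate also keep their broadcast trackers accurate.

**Lemma 4.4.** Fix $R>0$ and let $0<h\le\delta$. Give each agent in $A$ an arbitrary set of broadcast times containing $0$, and let hats denote values at its latest such time. Suppose that sequences $\xi,\eta,\rho$ in $\mathbb R^A$ satisfy
$$\xi^+=\xi-h(M\hat\xi+\eta+\rho),\qquad \eta^+=\eta-hM(\hat\eta+\hat\rho)+K(\xi^+-\xi)\tag{20}$$
for $k<N$. Suppose also that $\|\xi\|,\|\eta\|\le R$ and $\|\hat\xi-\xi\|,\|\rho\|\le\delta$ for $k\le N$. Then $\max_{k\le N}\|\hat\eta-\eta\|=o(1)$ as $\delta\to0$, uniformly in $h$, $N$, the sequences and the broadcast times.

*Proof.* Call $S\subseteq A$ *silent* on $I=[k_0,k_1]$ if none of its members broadcasts in $(k_0,k_1]$. In that case $\xi_S$ varies by at most $2\delta$ on $I$. We show by downward induction on $|S|$ that $\eta_S$ varies by $o(1)$ on $I$, uniformly. The case $|S|=1$ proves the lemma. Put $B=A\setminus S$. In the base case $B=\emptyset$, all terms involving $B$ below are absent.

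*Reduction.* Let $k'$ be the last time in $I$ such that some member of $B$ is silent on $[k_0,k']$. By induction, $\eta_S$ varies by $o(1)$ on $[k_0,k']$. One further step changes it by $O(h)$. For $k\in I$ with $k>k'$, every $j\in B$ has its latest broadcast in $I$. The induction hypothesis for $S\cup\{j\}$ then gives $\hat\eta_j(k)-\eta_j(k)=o(1)$. It therefore suffices to treat intervals $I$ on which $\hat\eta_B-\eta_B=o(1)$.

*Passage to a limit.* Suppose that, along a sequence of such instances with $\delta\to0$, the oscillation of $\eta_S$ stays bounded away from zero. Interpolate linearly in the time $t=h(k-k_0)$. The interpolants of $\xi,\eta$ are uniformly bounded and uniformly Lipschitz, so the rescaled intervals all have length at least some $t_0>0$. Along a subsequence, the constants $\hat\eta_S$ converge, and the interpolants converge uniformly on $[0,t_0]$. The limit $(\bar\xi,\bar\eta)$ has $\bar\xi_S$ constant and satisfies
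$$\dot{\bar\xi}=-M\bar\xi-\bar\eta,\qquad \dot{\bar\eta}=-M_{AB}\bar\eta_B+K\dot{\bar\xi}+\text{const}.\tag{21}$$
The $B$-rows of (21) form (17) with a constant input. Their solution extends to all $t\ge0$ as
$$\bar\xi_B=\text{const}+\sum_\sigma e^{\sigma t}a_\sigma,\qquad \bar\eta_B=\text{const}-\sum_\sigma(\sigma+\lambda)e^{\sigma t}a_\sigma,$$
where $M_{BB}a_\sigma=\lambda a_\sigma$ and $(\sigma,\lambda)$ satisfies (18). The $S$-rows give
$$\bar\eta_S=-M_{SB}\bar\xi_B+\text{const},\qquad \dot{\bar\eta}_S=-M_{SB}\bar\eta_B+\text{const}.$$
Hence $\sum_\sigma(2\sigma+\lambda)e^{\sigma t}M_{SB}a_\sigma$ is constant on $[0,t_0]$. The exponents are distinct and nonzero, and $2\sigma+\lambda\neq0$. So every $M_{SB}a_\sigma$ vanishes, and $M_{SB}\bar\xi_B$ is constant for all $t\ge0$.

*The whole interval.* By (19) applied to the $B$-rows of (20), $\xi_B-\bar\xi_B\to0$ uniformly on all of $I$, however long $I$ is. Thus $(M\xi)_S$ varies by $o(1)$ on $I$.

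For small $\delta$, every time in $I$ lies in a block of $\lceil\sqrt\delta/h\rceil$ steps inside $I$. Sum the $S$-rows of the first equation in (20) over this block. As $\xi_S$ changes by at most $2\delta$, the block average of $(M\xi)_S+\eta_S$ is $O(\sqrt\delta)$. By the Lipschitz bound, the same holds pointwise. So $\eta_S$ varies by $o(1)$ on $I$, a contradiction. □

Define $T\in\mathbb R^n$ by $T_o=0$ and $T_A=M^{-1}\mathbf1$. Since $\mathbf1^TLT=0$, we have $\sum_{j\in N_o}T_j=n-1$. The Cauchy–Schwarz inequality then gives
$$\|T\|^2\ge\Gamma_o(T)\ge n-1.\tag{22}$$

**Theorem 4.5.** Fix a connected graph, an agent $o$, a step size $\alpha>0$ and $\beta\in(0,1]$. There are $\delta,\Theta>0$ such that the following holds whenever $h,\gamma_1h,\gamma_2h\le\delta$ and $\tau\ge\Theta$. Take the scalar costs
$$f_o(x)=\frac{x^2}{2\alpha},\qquad f_j(x)=\frac{Kh}{2\alpha}(x-T_j)^2\quad(j\in A),$$
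and the standard initialization at any point of the open box
$$|x_o(0)+h/\beta|<\delta h/\beta,\qquad |x_j(0)-T_j|<\delta\quad(j\in A).$$
Under the pooled rule, agent $o$ never broadcasts after time $0$, and
$$\|x(k)-\mathbf1x^*\|\ge0.99\,\|x(0)-\mathbf1x^*\|>0\qquad\text{for all }k.$$

*Proof.* Implied constants depend only on $G,o,\alpha,\beta$. Put $\kappa=-\beta x_o(0)/h$. Then $|\kappa-1|<\delta$ and $\hat y_o(0)=-\epsilon\kappa$. For $j\in A$ define
$$\xi_j=x_j-x_o(0)-\kappa T_j,\qquad \eta_j=\frac{f_j'(x_j)+s_j}{\epsilon}+\kappa,\qquad \rho_j=\frac{g_j-f_j'(x_j)}{\epsilon}.$$
Thus $y_j=\epsilon(\eta_j+\rho_j-\kappa)$. While $o$ is silent,
$$(L\hat x)_A=M\hat\xi+\kappa\mathbf1,\qquad (L\hat y)_A=\epsilon M(\hat\eta+\hat\rho).$$
So (2) becomes (20), together with
$$\rho^+=(1-\beta)\big(\rho-K(\xi^+-\xi)\big).\tag{23}$$
Initially $\xi$, $\eta-\mathbf1$ and $\rho$ are all $O(\delta)$.

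Let $(\xi^0,\eta^0)$ solve (17) with $B=A$ from $(0,\mathbf1)$. This solution is bounded. On each eigenspace of $M$, with roots $\sigma_\pm$ of (18),
$$\xi^0(t)=-\frac{e^{\sigma_+t}-e^{\sigma_-t}}{\sigma_+-\sigma_-}\,\eta^0(0).$$
Hence $\|\xi^0(t)\|\le\sqrt{n-1}/K$ for all $t\ge0$.

We prove by induction on $N$ that $o$ does not broadcast at times $1,\dots,N$, and that
$$\|(\xi,\eta)(k)-(\xi^0,\eta^0)(hk)\|\le10^{-3},\qquad \|\rho(k)\|\le1\qquad(k\le N).\tag{24}$$
For small $\delta$ this holds at $N=0$. Assume that it holds at $N$.

*The other agents.* By (20), the increments of $\xi$ and $\eta$ are $O(h)$. By (23), $\rho=O(\delta)$ up to time $N+1$. The held values are bounded, so all thresholds are $O(\delta)$, and the pooled rule gives $\hat\xi-\xi=O(\sqrt\delta)$ up to time $N$. Lemma 4.4, with a multiple of $\sqrt\delta$ in place of $\delta$, gives $\hat\eta-\eta=o(1)$ up to time $N$. So (20) is Euler's method for (17) with disturbances $o(1)$. By (19), (24) holds at $N+1$ once $\delta$ is small, independently of $N$.

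*Agent $o$.* Up to time $N+1$ we have $s_j=\epsilon(\eta_j-\kappa)-f_j'(x_j)=O(h)$ for $j\in A$. Hence $s_o=-\sum_{j\in A}s_j=O(h)$, and
$$x_o^+=x_o-\alpha g_o+O(h),\qquad \alpha g_o^+=(1-\beta)\alpha g_o+\beta x_o^+.$$
The homogeneous part has spectral radius $\sqrt{1-\beta}<1$, and the initial values are $O(h)$. So $x_o$ and $y_o$ are $O(h)$ up to time $N+1$. The two squared errors of agent $o$ therefore sum to at most $C_0h^2$, with $C_0$ independent of $N$, $h$ and $\delta$.

On the other hand, $\hat x_j-\hat x_o=\kappa T_j+\hat\xi_j$. By (22) and (24),
$$\Gamma_o(\hat x(N))^{1/2}\ge\sqrt{n-1}\,(1-\delta-1/K)-10^{-3}-O(\sqrt\delta)\ge\tfrac12.$$
The threshold of agent $o$ is thus at least $\gamma_1h/4=\tau h^2/(4\alpha^2)$. With $\Theta=4\alpha^2C_0+1$, agent $o$ does not broadcast at time $N+1$. This closes the induction.

Finally, (22), (24) and $K\ge200$ give $\|x(k)-T\|\le0.006\|T\|+O(\delta)$ for all $k$. Since $x^*=O(h)$ and $x(0)=T+O(\delta)$, the stated bound follows for small $\delta$. □

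**Remark 4.6.** Any fixed $\gamma_1,\gamma_2>0$ satisfy the hypotheses of Theorem 4.5 once $h$ is small. After decreasing $\delta$, the instance also satisfies those of Corollary 4.3, with $\ell=1/\alpha$ and $\mu=Kh/\alpha$. The separate rule and the rule (16) then solve it from every admissible state, so the unweighted sum is the cause of the failure. The instance depends on $h$: its condition number is $1/(Kh)$, and the box has width $O(h)$ in the coordinate of agent $o$.

## 5. NUMERICAL EXAMPLES

Both examples lie outside Assumption 4.1 and are verified by direct calculation.

**Example 5.1.** (Silence at the parameters of [12]) Take $h=0.05$, $\alpha=0.35$, $\beta=0.9$ and $\gamma_1=\gamma_2=1$, as in the simulations of [12]. On a ring of $20$ agents, let
$$f_i(x)=\|x-b_i\|^2,\qquad b_i=(\cos(\pi i/10),\ \sin(\pi i/10)).$$
Use the standard initialization, with each agent at its own minimizer.

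Until the first broadcast, (15) holds with $\ell=2$, $\epsilon=1/7$ and $\lambda_2=2-2\cos(\pi/10)<0.1$. Both $a_k$ and $m_k$ satisfy $u_{k+2}=0.47u_{k+1}-0.1u_k$, with $a_1=0.3$ and $m_1=0.37$. So they stay in $[-1,1]$ and tend to zero. The squared errors of each agent sum to at most $5\lambda_2^2/49$, which is below the threshold $0.1\lambda_2$. Nobody ever broadcasts again. The estimates converge to $(1-\lambda_2/14)b_i\approx0.993\,b_i$, although $x^*=0$.

**Example 5.2.** (Divergence for all small step sizes) Pooling can also fail in the other direction, when disagreement between trackers excuses an error in a state. Take two adjacent agents with
$$f_{1,2}(x)=\tfrac H2(x\mp1)^2,\qquad H=13.5,\qquad h=0.28,\qquad \gamma_1=\gamma_2=0.1,$$
and the standard initialization at $x_1(0)=-x_2(0)=0.49$. For this graph and this $h$, [12, Theorem 4.3] asserts convergence for all small $\alpha$ provided that $\gamma_1,\gamma_2<1/(32h)\approx0.1116$. We show that the trajectory is unbounded for all $\beta$ close to $1$ and all small $\alpha>0$.

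The variables of the two agents are opposite at all times. Drop the index of agent 1 and put $\rho=g-H(x-1)$. Then
$$
\begin{aligned}
x^+&=x-0.56\hat x-\alpha y,\\
\rho^+&=(1-\beta)\big(\rho-H(x^+-x)\big),\\
y^+&=y-0.56\hat y+H(x^+-x)+\rho^+-\rho,
\end{aligned}
$$
and the threshold is $0.112(\hat x^2+\hat y^2)$.

First let $\alpha=0$, $\beta=1$ and $\rho=0$. At a broadcast, put $\phi=-y/(Hx)$. After $m$ steps with the held values unchanged, and with $t=0.56m$, the state $x$ has been multiplied by $1-t$ and the ratio has become $\phi+t/(1-t)$. The next broadcast occurs at the first $m$ for which
$$t^2\ge\psi(\phi):=0.112\,\frac{1+H^2\phi^2}{1+H^2(1-\phi)^2}.$$
The derivative of $\psi$ has the sign of $1+H^2\phi(1-\phi)$. So on $I=[1,1.05]$ the function $\psi$ first increases and then decreases. It is below $23$ there, and to two decimals
$$\psi(1)=20.52,\qquad\psi(1.015)=20.31,\qquad\psi(1.02)=19.90,\qquad\psi(1.05)=15.54.$$
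For $m=7,8,9$, the values of $t^2$ are $15.3664$, $20.0704$ and $25.4016$. Hence, for $\phi\in I$, the silence lasts $8$ or $9$ steps. The new ratio is negative, where $\psi<0.112<0.56^2$, so another broadcast follows after one step. Table 1 lists the effect of the two intervals together.

| $m$ | possible only for | total change of $\phi$ | factor on $\lvert x\rvert$ |
|---|---|---|---|
| 9 | $\phi\in[1,\,1.02]$ | $\frac{14}{11}-\frac{126}{101}\approx0.02520$ | $1.7776$ |
| 8 | $\phi\in[1.015,\,1.05]$ | $\frac{14}{11}-\frac{112}{87}\approx-0.01463$ | $1.5312$ |

Tab. 1. One cycle of Example 5.2.

In both cases $\phi$ returns to the interior of $I$. The dynamics are homogeneous in $(x,y,\rho)$, a cycle has at most ten steps, and all inequalities used are strict on compact sets. Hence there is $\varkappa>0$ with the following property. If $\alpha$, $1-\beta$ and the starting value of $|\rho/x|$ are at most $\varkappa$, then a cycle still returns $\phi$ to $I$ and multiplies $|x|$ by at least $1.5$.

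At the end of such a cycle $|\rho/x|=O(1-\beta)$, which is again at most $\varkappa$ for $\beta$ close to $1$. Initially $\phi=51\beta/49\in I$ and $|\rho/x|=O(1-\beta)$. So the cycles repeat forever, and $|x|$ grows geometrically along them.

## 6. CONCLUSION

Adding the state and tracker tests creates non-optimal rest states exactly when $\gamma_1\alpha^2/h>\theta_p(G)$. Under Assumption 4.1, ET-DMGing converges linearly when $\gamma_1\alpha^2/h<\lambda_2/2$, and this threshold is exact on $p$-round graphs. For large values of the same quantity and a small consensus gain, one silent agent can hold any connected network away from the optimum, for suitable quadratic costs and an open set of initial points. The weighted rule (16) keeps a single pooled test and converges on these instances.

We have not settled convergence in the range $\lambda_2/2\le\tau\le\theta_p(G)$, which is a single point on $p$-round graphs but can be wide on others. Nor have we determined the convergence region outside Assumption 4.1, where Example 5.2 shows that the absence of deadlocks is not enough.
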